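# Free-fermion fast forwarding from one product state with sharp generalization bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource-Efficient Fast Forwarding has been observed to learn the XY chain from a single random product state, a regime in which generalization bounds based on gate counts are vacuous. We prove that a single product state determines every number-conserving free-fermion unitary, provided no qubit is in a computational basis state. We then find the price, measured by the worst-case ratio of true error to training cost. On $n$ qubits, this ratio is asymptotically $(2/\pi^2)n^2\ln^2 n$ for a Haar-random product state and $(2/\pi^2)n^2$ for the best product state. Two well-chosen product states reduce it to $O(\log^2 n)$, while any fixed number of random ones leaves it polynomially large. To keep it bounded, $\Theta(\log n)$ product states are necessary and sufficient. Without number conservation, one product state never suffices, but two do.

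## Introduction

Variational fast forwarding simulates long times at fixed circuit depth by learning to diagonalize one short time step [1]. The learned step is reused many times, so it must be accurate on the whole Hilbert space, although it is trained on only a few states.

Gibbs *et al.* [2] introduced the Resource-Efficient Fast Forwarding (REFF) algorithm, which trains on $N$ Haar-random product states. Building on Refs. [3, 4], they bounded the infidelity after $M$ steps, up to a term of order $M^2\sqrt{K\log K/N}$ for an ansatz with $K$ gates. Their ansatz for the XY chain has $K=\Theta(n^2)$. Nevertheless, in their numerics *one* training state sufficed at every size tested, up to $n=12$.

Later work does not supply a guarantee in this regime. The general out-of-distribution bound of Ref. [5] has a bias term that is small only for exponentially large ensembles. Haug and Kim [6] come closest: they relate generalization to the rank of a Fisher information metric, and find numerically that two product states suffice for a larger XY ansatz. A rank, however, neither excludes distant solutions nor bounds the error. Rigorous algorithms for learning free-fermion unitaries use order $n$ different inputs, or a Choi state on $2n$ qubits [7–9].

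In this letter we ask how large an error can hide behind a small training cost on one product state, and how quickly further states expose it. Our answers hold for all targets and trained circuits in the free-fermion class simultaneously, and have no additive statistical term.

## General Framework

Let $\mathcal G$ be the group generated by the gates $e^{itZ_j}$ and $e^{it(X_jX_{j+1}+Y_jY_{j+1})}$ on an open chain of $n\ge2$ qubits, with global phases ignored. These are the number-conserving free-fermion unitaries. The group contains the evolution of the XY chain with arbitrary couplings and $Z$ fields, and its bond-by-bond Trotterizations $U_{\Delta t}$. It also contains the XY ansatz $V=WDW^\dagger$ of Ref. [2], which consists of Givens and $Z$ rotations.

Write $E=U_{\Delta t}^\dagger V$. For a list $S$ of $N$ product states, with repetitions allowed, the training cost and the true error are

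$$C_S(E)=\frac1N\sum_{\psi\in S}C_\psi(E),\qquad C_{\rm HST}(E)=1-\frac{|\mathrm{Tr}\,E|^2}{4^n},$$

where $C_\psi(E)=1-|\langle\psi|E|\psi\rangle|^2$. We define the *condition number* $\kappa(S)$ as the smallest constant, possibly infinite, such that

$$C_{\rm HST}(E)\le\kappa(S)\,C_S(E)\quad\text{for all }E\in\mathcal G.$$

If $U_{\Delta t},V\in\mathcal G$ and $\epsilon=\|U_{\Delta t}-e^{-iH\Delta t}\|_2$, the average simulation fidelity then satisfies

$$\overline F(M\Delta t)\ge1-M^2\Big(2^{-n/2}\epsilon+\sqrt{\kappa(S)\,C_S(E)}\Big)^2\tag{1}$$

for every $M$. For the local cost $C^{\rm L}_S$ of REFF, one may replace $C_S$ by $nC_S^{\rm L}$.

## Simulation Error Bounds

For a product state $\psi$, put $z_j=\langle\psi|Z_j|\psi\rangle$ and

$$\Lambda=1+\max\Big\{\sum_{j=1}^n\frac{1+z_j}{1-z_j},\ \sum_{j=1}^n\frac{1-z_j}{1+z_j}\Big\}.$$

**Theorem 1** (One product state).

*(i) $\kappa(\psi)$ is finite if and only if $|z_j|<1$ for all $j$. In that case*

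$$\kappa(\psi)\le1+\frac1{1-\cos(\pi/\Lambda)}.\tag{2}$$

*(ii) For a Haar-random product state, $\kappa(\psi)/(n\ln n)^2\to2/\pi^2$ in probability as $n\to\infty$.*

*(iii) The infimum of $\kappa(\psi)$ over product states is $(2/\pi^2+o(1))n^2$. It is asymptotically attained by $|+\rangle^{\otimes n}$.*

Theorem 1 explains the observation of Ref. [2] at every system size. Moreover, the bound (2) can be evaluated from the input state before training begins.

The proof connects two known structures. A qubit product state becomes a fermionic Gaussian state when one auxiliary mode is added [10, 11]. We show that its covariance matrix is given by a Clark unitary [12], whose spectrum is governed by a Blaschke product with zeros $0,z_1,\dots,z_n$. The auxiliary mode is left fixed by the dynamics and overlaps every eigenvector of this unitary. This is what rules out invisible errors.

With more than one state, random and chosen data behave very differently.

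**Theorem 2** (Several product states).

*(i) There is an absolute constant $A$ such that $N\ge1$ independent Haar-random product states satisfy*

$$\tfrac12\,(n/\ln n)^{1/N}\le\kappa(S)\le A\,n^{A/N}$$

*with probability $1-o(1)$ as $n\to\infty$, uniformly in $N$.*

*(ii) Let $N\ge2$ and $\ell=2+(\ln n)/N$. Every list of $N$ product states has $\kappa(S)=\Omega(\ell/\ln\ell)$. Some list, consisting of computational basis states and copies of $|+\rangle^{\otimes n}$, has $\kappa(S)=O(\ell^2)$.*

Thus $|+\rangle^{\otimes n}$ together with one suitable bit string achieves $O(\log^2n)$, whereas two Haar-random product states do no better than $n^{1/2-o(1)}$. A bounded condition number requires $N=\Omega(\log n)$ for any choice of product states, and $O(\log n)$ random ones achieve it.

Adding the gates $e^{itX_jX_{j+1}}$ to $\mathcal G$ gives the full free-fermion group $\mathcal G'$, which covers the transverse-field Ising chain. Let $\kappa'$ be its condition number.

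**Theorem 3** (Without number conservation). *Every single product state has $\kappa'=\infty$. The infimum of $\kappa'$ over pairs of product states is $\Theta(n^2)$. For $N\ge3$, both bounds of Theorem 2(ii) hold for $\kappa'$.*

## Examples

The error that $|+\rangle^{\otimes n}$ nearly misses is a slowly modulated spin current. Take $u_j=\sin(\pi j/n)$ and $H'=\sum_{j=1}^{n-1}u_j(X_jY_{j+1}-Y_jX_{j+1})$. Then

$$H'|+\rangle^{\otimes n}=\sum_{j=1}^n(u_{j-1}-u_j)\,Y_j|+\rangle^{\otimes n}.$$

For $E=e^{itH'}$, to leading order in $t$, the true error is $2t^2\sum_ju_j^2$ and the training cost is $t^2\sum_j(u_j-u_{j-1})^2$. Their ratio is asymptotically $2n^2/\pi^2$. Only single spin flips occur at this order, so the local cost is smaller by a further factor $n$. That factor therefore cannot be removed from the local version of Eq. (1).

For the largest instance in Ref. [2], $n=12$ and $C_S^{\rm L}=10^{-14}$. With probability above $0.88$, all $|z_j|\le0.99$. Equation (2) then certifies $C_{\rm HST}\le1.4\times10^{-7}$ without any validation data.

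## Discussion

One product state is enough to fast-forward the XY chain, but in the worst case the training cost must be smaller than the desired error by a factor of order at least $n^2$. A second, deliberately chosen state removes almost all of this overhead.

Here $N$ counts training states, not measurement shots, and we make no claim about the convergence of gradient descent. Our upper bounds apply to every ansatz and target within the relevant group. Our lower bounds concern the whole group, so a smaller ansatz with a fixed target may be better conditioned. We have not determined the optimal constant $A$, nor closed the gap between $\ell/\ln\ell$ and $\ell^2$.

---

# Supplementary Material

## Appendix A: Product states and costs in the Gaussian formalism

Matrix norms are Frobenius norms unless stated otherwise. For the proofs only, we add a qubit labelled $0$. Define

$$\gamma_j=Z_0\cdots Z_{j-1}X_j,\qquad\gamma_{j'}=Z_0\cdots Z_{j-1}Y_j,\qquad c_j=\tfrac12(\gamma_j+i\gamma_{j'}),\qquad\Pi=Z_0\cdots Z_n,$$

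with indices ordered as $0,\dots,n,0',\dots,n'$. We call $0$ and $0'$ the auxiliary coordinates.

The covariance matrix $J$ of a state is the real antisymmetric matrix defined by $\langle\gamma_\mu\gamma_\nu\rangle=\delta_{\mu\nu}+iJ_{\mu\nu}$. For a state with real amplitudes it has the form

$$J(T)=\begin{pmatrix}0&T\\-T^{\mathsf T}&0\end{pmatrix}.$$

The vacuum has covariance $J_0=J(\mathbb 1)$. We use the following standard facts [10, 13, 14].

1. Each $E\in\mathcal G'$ satisfies $E^\dagger\gamma_\mu E=\sum_\nu R_{\mu\nu}\gamma_\nu$ and sends $J$ to $RJR^{\mathsf T}$. The map $E\mapsto R$ is a homomorphism onto the rotations fixing the auxiliary coordinates. If $R$ has rotation angles $\vartheta_k$, then $|\mathrm{Tr}\,E|^2/4^n=\prod_k\cos^2(\vartheta_k/2)$.
2. $E\in\mathcal G$ exactly when $[R,J_0]=0$. Then $E^\dagger c_kE=\sum_lw_{kl}c_l$ for a unitary $w=a+ib$ with $w_{00}=1$, and $R=\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$.
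3. A state is pure Gaussian exactly when $J$ is orthogonal. Two such states have fidelity $|\det\frac12(J+J')|^{1/2}$.
4. Given two even pure Gaussian states, some Gaussian unitary maps the first to the vacuum and the second to a state with real amplitudes, up to phases (Bloch–Messiah form).

For any real $a,b$ and orthogonal $T$, block multiplication gives

$$\Big\|\Big[\begin{pmatrix}a&-b\\b&a\end{pmatrix},J(T)\Big]\Big\|^2=2\|Ta-aT\|^2+2\|Tb-bT^{-1}\|^2.\tag{A1}$$

To a state $\psi$ we associate $\chi=|+\rangle\otimes\psi$ and the even unit vector $\hat\psi=2^{-1/2}(1+\Pi)\chi$. For operators $O$ commuting with $\Pi$,

$$\langle\hat\psi|O|\hat\psi\rangle=\langle\chi|O(1+\Pi)|\chi\rangle.\tag{A2}$$

In particular $\langle\hat\psi|E|\hat\psi\rangle=\langle\psi|E|\psi\rangle$ for $E\in\mathcal G'$. By the covariance of $\psi$ we mean that of $\hat\psi$.

Rotations about $Z$ lie in $\mathcal G$. They bring any product state to *real form*, with Bloch vectors $(s_j,0,z_j)$ and $s_j\ge0$, without changing $\kappa(\psi)$.

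**Lemma A.1** (Covariance of a product state). *Let $G_j$ be the rotation of $\mathbb R^{n+1}$ in the $(0,j)$ plane with*

$$G_je_0=z_je_0-s_je_j,\qquad G_je_j=s_je_0+z_je_j.$$

*A product state in real form has covariance $J(T)$ with $T=G_n\cdots G_1$. Hence $\hat\psi$ is pure Gaussian for every product state.*

*Proof.* We have $T_{kl}=-i\langle\gamma_k\gamma_{l'}\rangle$ and $-i\gamma_k\gamma_{k'}=Z_k$. For $k<l$,

$$-i\gamma_l\gamma_{k'}=-X_kZ_{k+1}\cdots Z_{l-1}X_l,\qquad-i\gamma_k\gamma_{l'}=-Y_kZ_{k+1}\cdots Z_{l-1}Y_l.$$

Set $s_0=1$. By Eq. (A2), the only entries that can be nonzero are, for $0\le k<l$,

$$T_{00}=\prod_{j\ge1}z_j,\qquad T_{ll}=z_l,\qquad T_{lk}=-s_ks_l\prod_{k<j<l}z_j,\qquad T_{0l}=s_l\prod_{j>l}z_j.$$

These are the entries of $G_n\cdots G_1$. ∎

**Lemma A.2** (Costs versus commutators). *For $E\in\mathcal G'$ and a product state with covariance $J$,*

$$C_{\rm HST}\le\tfrac18\|R-\mathbb 1\|^2,\qquad4C_\psi\le\|[R,J]\|^2\le-16\ln(1-C_\psi).\tag{A3}$$

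*In particular, $\|[R,J]\|^2\le32C_\psi$ when $C_\psi\le\frac12$. If $h\ne0$ and the rotations $e^{th}$ correspond to elements of $\mathcal G$, then*

$$\kappa(S)\ge\frac{2\|h\|^2}{\max_{\psi\in S}\|[h,J_\psi]\|^2}.\tag{A4}$$

*The same holds for $\mathcal G'$ and $\kappa'$.*

*Proof.* Fact 1 gives $C_{\rm HST}\le\sum_k\sin^2(\vartheta_k/2)=\|R-\mathbb 1\|^2/8$.

Put $J'=RJR^{\mathsf T}$ and let $\sigma_i$ be the singular values of $(J-J')/2$. Then $\sum_i\sigma_i^2=\|[R,J]\|^2/4$. Since

$$(J+J')^{\mathsf T}(J+J')+(J-J')^{\mathsf T}(J-J')=4\cdot\mathbb 1,$$

Fact 3 gives $1-C_\psi=\prod_i(1-\sigma_i^2)^{1/4}$. This lies between $1-\sum_i\sigma_i^2$ and $\exp(-\frac14\sum_i\sigma_i^2)$, which proves Eq. (A3).

For $R=e^{th}$, the same product formulas give $C_{\rm HST}=t^2\|h\|^2/8+o(t^2)$ and $C_\psi=t^2\|[h,J]\|^2/16+o(t^2)$. This proves Eq. (A4). ∎

We will also use the test unitary $E=e^{itZ_j}$, for which

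$$C_{\rm HST}=\sin^2t,\qquad C_\psi=(1-z_j^2)\sin^2t.\tag{A5}$$

It shows that $\kappa(S)\ge1$ always.

Finally, $\sqrt{C_\psi}$ and $\sqrt{C_{\rm HST}}$ are trace distances between pure states, the latter between Choi states. Both are therefore subadditive under products of unitaries. Since $C_{\rm HST}$ is also invariant under conjugation,

$$\sqrt{C_{\rm HST}(e^{iHM\Delta t}V^M)}\le M\sqrt{C_{\rm HST}(e^{iH\Delta t}V)}\le M\Big(2^{-n/2}\epsilon+\sqrt{C_{\rm HST}(E)}\Big).$$

The identity $1-\overline F=\frac{2^n}{2^n+1}C_{\rm HST}$ [2] now gives Eq. (1). The inequality $C_S\le nC^{\rm L}_S$ is a union bound over qubits.

## Appendix B: Proofs of the main theorems

### 1. Training with one product state

If some $|z_j|=1$, Eq. (A5) gives $\kappa(\psi)=\infty$. We therefore take $\psi$ in real form with all $|z_j|<1$. Define

$$P_z(\omega)=\frac{1-z^2}{1-2z\cos\omega+z^2},\qquad\rho(\omega)=1+\sum_{j=1}^nP_{z_j}(\omega),\qquad B(\zeta)=\zeta\prod_{j=1}^n\frac{\zeta-z_j}{z_j\zeta-1}.$$

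The number $B(e^{i\omega})$ has modulus one, and its argument increases at rate $\rho(\omega)$. The function $\rho$ is even and has mean $n+1$. It is convex in $\cos\omega$, so $\max\rho=\max\{\rho(0),\rho(\pi)\}=\Lambda$.

The next lemma uses the standard method of unitary dilations for compressed shifts [12, 15]. When all $z_j=0$, it gives the Haagerup–de la Harpe constant [16].

**Lemma B.1** (Spectrum and numerical range). *The eigenvalues of $T$ are the solutions $e^{i\omega}$ of $B(e^{i\omega})=1$. The corresponding unit eigenvectors have $|v_0|^2=1/\rho(\omega)$. Moreover, for every complex vector $v\perp e_0$,*

$$|\langle v,Tv\rangle|\le\cos(\pi/\Lambda)\,\|v\|^2.$$

*Proof.* For $|\beta|=1$, let $T_\beta=\mathrm{diag}(\beta,1,\dots,1)\,T$. Given $v$, let $u_j$ be the $0$th component of $G_j\cdots G_1v$, with $u_0=v_0$. For $|\zeta|=1$, the equation $T_\beta v=\zeta v$ reads

$$-s_ju_{j-1}+z_jv_j=\zeta v_j\quad(j\ge1),\qquad\beta u_n=\zeta u_0,$$

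where $u_j=z_ju_{j-1}+s_jv_j$. Solving the first $n$ equations gives

$$v_j=-\frac{s_j}{\zeta-z_j}\,u_{j-1},\qquad u_j=\frac{z_j\zeta-1}{\zeta-z_j}\,u_{j-1}.$$

A nonzero solution therefore exists exactly when $B(\zeta)=\beta$. All $|u_j|$ are equal, so $\|v\|^2=\rho(\omega)|v_0|^2$ for $\zeta=e^{i\omega}$.

Now fix $\omega_0$. On the open arc $|\omega-\omega_0|<\pi/\Lambda$, the argument of $B$ ranges over an open interval of length at most $2\pi$. Thus $B$ omits some value $\beta$ there, and the unitary $T_\beta$ has no eigenvalue on the arc. For $v\perp e_0$,

$$\mathrm{Re}\,e^{-i\omega_0}\langle v,Tv\rangle=\mathrm{Re}\,e^{-i\omega_0}\langle v,T_\beta v\rangle\le\cos(\pi/\Lambda)\|v\|^2.$$

Since $\omega_0$ was arbitrary, the claim follows. ∎

*Proof of Theorem 1(i).* Let $Q$ be a matrix whose $0$th row vanishes. Let $T'$ be unitary, with orthonormal eigenvectors $\xi_k$ and eigenvalues $\zeta_k$. Lemma B.1 gives

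$$\|TQ-QT'\|^2=\sum_k\|(T-\zeta_k)Q\xi_k\|^2\ge2\big(1-\cos(\pi/\Lambda)\big)\|Q\|^2.$$

Apply this to $(Q,T')=(a-\mathbb 1,T)$ and $(b,T^{-1})$. By Eq. (A1),

$$\|[R,J]\|^2\ge2\big(1-\cos(\pi/\Lambda)\big)\|R-\mathbb 1\|^2.$$

Put $\kappa_0=1/(1-\cos(\pi/\Lambda))$. If $C_\psi<1$, Eq. (A3) yields

$$C_{\rm HST}\le-\kappa_0\ln(1-C_\psi)\le\frac{\kappa_0C_\psi}{1-C_\psi}.$$

Multiplying by $1-C_\psi$ and using $C_{\rm HST}\le1$ gives $C_{\rm HST}\le(1+\kappa_0)C_\psi$. This is also true when $C_\psi=1$. ∎

We next construct errors that asymptotically saturate this bound.

**Lemma B.2** (Nearly invisible errors). *If $T$ has two eigenangles in $(0,\pi)$ at distance $\delta$, then $\kappa(\psi)\ge2/\delta^2$. Along any sequence of states and angles $\omega_*\in(0,\pi)$ with $\rho(\omega_*)\sin\omega_*\to\infty$,*

$$\kappa(\psi)\ge\big(2/\pi^2-o(1)\big)\rho(\omega_*)^2.$$

*Proof.* Take $r\ge2$ eigenangles $\omega_1<\dots<\omega_r$ in $(0,\pi)$. Write $\rho_k=\rho(\omega_k)$, and choose unit eigenvectors $\xi_k$ with $0$th component $\rho_k^{-1/2}$. These vectors and their complex conjugates are orthonormal.

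Let $g(j)=1/(4j^2-1)$. Define $m_{kl}=-g(k-l)$ for $k\ne l$, and choose $m_{kk}$ so that every row sums to zero. The matrix

$$b=\sum_{k,l}\sqrt{\rho_k\rho_l}\,m_{kl}\,\big(\xi_k\xi_l^{\mathsf T}+\bar\xi_k\bar\xi_l^{\mathsf T}\big)$$

is real and symmetric, and $be_0=0$. Hence $w=e^{itb}$ corresponds to an element of $\mathcal G$. We have

$$T\xi_k\xi_l^{\mathsf T}-\xi_k\xi_l^{\mathsf T}T^{-1}=(e^{i\omega_k}-e^{i\omega_l})\,\xi_k\xi_l^{\mathsf T},$$

so Eqs. (A1) and (A4) give

$$\kappa(\psi)\ge\frac{2\sum_{k,l}\rho_k\rho_l\,m_{kl}^2}{\sum_{k,l}\rho_k\rho_l\,m_{kl}^2\,(\omega_k-\omega_l)^2}.\tag{B1}$$

The case $r=2$ is the first claim.

For the second, the inequality $1-2z\cos\omega+z^2\ge\sin^2\omega$ implies $|(\ln\rho)'|\le2/\sin\omega$. Put $q=\rho(\omega_*)\sin\omega_*$, and use all eigenangles in the window $|\omega-\omega_*|\le q^{-1/2}\sin\omega_*$. Uniformly on this window, $\rho=(1+o(1))\rho(\omega_*)$. Consecutive eigenangles are therefore $(2\pi+o(1))/\rho(\omega_*)$ apart, and $r\sim q^{1/2}/\pi\to\infty$.

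Let $\Gamma=1+\sum_{j\ne0}g(j)^2$. The identities $\sum_{j\ne0}g(j)=1$ and $4j^2g(j)^2=g(j)+g(j)^2$ give

$$\frac1r\sum_{k,l}m_{kl}^2\to\Gamma,\qquad\frac1r\sum_{k,l}(k-l)^2m_{kl}^2\to\frac\Gamma4.$$

Substitution in Eq. (B1) finishes the proof. ∎

*Proof of Theorem 1(ii).* The $z_j$ are independent and uniform on $[-1,1]$. Each summand in the definition of $\Lambda$ exceeds $x$ with probability $1/(1+x)$. Truncating at $n\sqrt{\ln n}$ changes no summand, with probability $1-o(1)$. Each truncated sum has mean $(1+o(1))n\ln n$ and variance $O(n^2\sqrt{\ln n})$. Thus $\Lambda/(n\ln n)\to1$ in probability, and Eq. (2) gives the upper bound.

For the lower bound, direct integration gives

$$\mathbb E\,P_z(\omega)=\cos\omega\,\ln\cot(\omega/2)+\tfrac\pi2\sin\omega-1.$$

Also $P_z(\omega)\le1/\sin\omega$, because $(1-z^2)\sin\omega+2z\cos\omega\le1+z^2$. Hence $\rho(1/n)$ has mean $n\ln n+O(n)$ and variance $O(n^2\ln n)$. So $\rho(1/n)/(n\ln n)\to1$ in probability, and Lemma B.2 applies with $\omega_*=1/n$. ∎

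*Proof of Theorem 1(iii).* The state $|+\rangle^{\otimes n}$ has $\Lambda=n+1$, which gives the upper bound.

For an arbitrary state, suppose first that $\rho(\omega_*)\ge n-n^{3/4}$ for some $\omega_*\in[n^{-1/2},\pi-n^{-1/2}]$. Then Lemma B.2 gives the required lower bound.

Otherwise, since $\int_0^\pi\rho=\pi(n+1)$, the integral of $\rho$ over one of the two end intervals is at least $\pi n^{3/4}/2$. That interval has length $n^{-1/2}$ and contains at least $n^{3/4}/4-1$ eigenangles in its interior. Two of them are $O(n^{-5/4})$ apart, so Lemma B.2 gives $\kappa(\psi)=\Omega(n^{5/2})$. ∎

### 2. Training with several Haar-random product states

Both upper bounds in Theorem 2 use the quantity

$$\mathcal D(w)=\sum_{k\ne l}a_{kl}^2+\sum_{k,l}b_{kl}^2+\sum_{k=0}^{n-1}(a_{k+1,k+1}-a_{kk})^2.$$

**Lemma B.3.** *For $E\in\mathcal G$, we have $C_{\rm HST}(E)\le2\mathcal D(w)$.*

*Proof.* We may assume $\mathcal D\le\frac12$. By unitarity, the first two sums together equal $\sum_k(1-a_{kk}^2)$. Hence all $|a_{kk}|\ge2^{-1/2}$. A sign change along the diagonal would contribute at least $2$ to the third sum. Since $a_{00}=1$, every $a_{kk}$ is positive. Equation (A3) then gives $C_{\rm HST}\le\frac12\sum_k(1-a_{kk})\le\mathcal D/2$. ∎

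*Proof of Theorem 2(i), lower bound.* Let $\lambda=2((\ln n)/n)^{1/N}$. As $\kappa\ge1$, we may assume $\lambda\le1$. A Haar-random qubit has $1-z^2\le\lambda$ with probability at least $\lambda/2$. So, with probability at least $1-1/n$, some site has $1-z_j^2\le\lambda$ in all $N$ states. Equation (A5) gives $\kappa\ge1/\lambda$. ∎

*Proof of Theorem 2(i), upper bound.* We reduce the problem to $(n+1)^2$ problems of bounded dimension, and then apply a standard small-ball and net argument.

*Local annihilators.* Write $\psi_j\propto|0\rangle+\alpha_j|1\rangle$, with $\alpha_0=1$, and put $\phi_j^\pm=c_j/\alpha_j\pm\alpha_jc_j^\dagger$. Then

$$\phi_j^+\chi=Z_0\cdots Z_{j-1}\chi,\qquad\phi_j^-\chi=Z_0\cdots Z_j\chi.$$

These operators anticommute with $\Pi$. With $\phi^+_{n+1}:=-\phi_0^+$, it follows that $F_j=\phi_j^--\phi_{j+1}^+$ annihilates $\hat\psi$ for $0\le j\le n$.

Write $F_j=\sum_\mu(f_j)_\mu\gamma_\mu$. From $\langle\gamma_\mu F_j\rangle=0$ we get $Jf_j=if_j$. The scalar anticommutators

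$$p_{kl}=\{E^\dagger F_kE,F_l\}=2f_k^{\mathsf T}Rf_l$$

therefore satisfy $|p_{kl}|=|f_k^{\mathsf T}[R,J]f_l|$. Each site lies in the support of at most two of the $f_j$, so the matrix with columns $f_j/\|f_j\|$ has operator norm at most $\sqrt2$. Setting $q_{kl}=p_{kl}/(\|f_k\|\|f_l\|)$, we obtain

$$\sum_{k,l}|q_{kl}|^2\le4\|[R,J]\|^2.\tag{B2}$$

*Coefficients.* The $p_{kl}$ vanish at $E=\mathbb 1$. With $x=w-\mathbb 1$ and signs $\sigma,\tau$,

$$\{E^\dagger\phi_k^\sigma E-\phi_k^\sigma,\ \phi_l^\tau\}=\tau x_{kl}\frac{\alpha_l}{\alpha_k}+\sigma\bar x_{kl}\frac{\alpha_k}{\alpha_l}.$$

Thus $p_{kl}$ is a Laurent polynomial in at most four of the $\alpha_j$. It lies in the span of at most eight fixed monomials, and its coefficients depend only on $E$. Let $\|p_{kl}\|$ be the Euclidean norm of these coefficients. Among them are the following:

- For distinct $k,l\ge1$, the coefficient of $\alpha_l/\alpha_k$ in $p_{kl}$ is $-w_{kl}$.
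- For $k\ge1$, the constant term of $p_{k-1,k}$ is $2ib_{kk}$.
- For $k<n$, the constant term of $p_{kk}$ is $2(a_{k+1,k+1}-a_{kk})$.

Consequently,

$$\mathcal D(w)\le\sum_{k,l}\|p_{kl}\|^2.\tag{B3}$$

*Small values.* Fix $k,l$ and any $p\neq0$ in the corresponding span, and put $q=p/(\|f_k\|\|f_l\|)$. With $\alpha_{n+1}=1$,

$$\|f_k\|^2=\tfrac12\sum_{j=k,k+1}\big(|\alpha_j|^2+|\alpha_j|^{-2}\big),$$

so $|q|=O(\|p\|)$ for every state. We claim that, for an absolute constant $\nu>0$ and all $0<t<1$,

$$\Pr\big[|q|\le t\|p\|\big]=O(t^\nu).\tag{B4}$$

Outside an event of probability $O(t^{1/4})$, the relevant moduli $|\alpha_j|$ lie in $[t^{1/8},t^{-1/8}]$. Given such moduli, $q$ is a trigonometric polynomial of degree at most one in each of at most four independent uniform phases. It has a coefficient of size $\Omega(t^{1/2}\|p\|)$. In one variable, factoring into two linear terms shows that such a polynomial is below $u$ times its largest coefficient with probability $O(u^{1/2})$. Applying this to one variable at a time proves Eq. (B4).

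*Uniformity.* For each $k,l$, take a net of the sphere $\|p\|=1$ whose mesh is a small constant times $t$. It has $O(t^{-16})$ points. By independence of the training states, the probability that some point of some net has $|q|\le t$ on at least half of them is

$$O(n^2t^{-16})\,\big(O(t^\nu)\big)^{N/2}.$$

Suppose $N\ge N_0:=64/\nu$, and take $t$ to be a small constant times $n^{-12/(\nu N)}$. Then this probability is at most $1/n$. On the complementary event, for every $E$ and every $k,l$, at least half of the states satisfy $|q_{kl}|\ge t\|p_{kl}\|/2$.

If $C_S(E)\le\frac18$, at least $3N/4$ of the states have $C_\psi\le\frac12$. Sum Eq. (B2) over these states and use Lemma A.2 and Eq. (B3). This gives

$$\frac N4\cdot\frac{t^2}4\,\mathcal D(w)\le128\,N\,C_S(E).$$

If $C_S(E)>\frac18$, then $C_{\rm HST}\le8C_S$ trivially. Lemma B.3 now gives $\kappa=O(t^{-2})$, as required.

For $N<N_0$, apply Theorem 1(ii) to one member $\psi$ of $S$. With probability $1-o(1)$, we have $\kappa(S)\le N\kappa(\psi)\le n^3\le n^{3N_0/N}$. ∎

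### 3. Training with several chosen product states

*Proof of Theorem 2(ii), upper bound.* Take $r=\lfloor N/2\rfloor$ computational basis states and $N-r$ copies of $|+\rangle^{\otimes n}$. Call a pair $(k,l)$ *separated* if bits $k$ and $l$ differ in at least $r/4$ of the bit strings. Let

$$L=3+\lceil24\ln(2n^2)/r\rceil=O(\ell).$$

We choose the strings so that each of the following segments, when contained in $\{1,\dots,n\}^2$, includes a separated pair:

$$\{(k+j,\,l+j)\}_{0\le j<L}\ \text{ with }k\ne l,\qquad\{(k+j,\,l-j)\}_{0\le j<L}.$$

To see that such strings exist, draw them uniformly at random. By Hoeffding's inequality, two distinct indices fail to be separated with probability at most $e^{-r/8}$. Each segment includes at least $L/3$ disjoint pairs of distinct indices. Indeed, pairs of the first kind form a union of paths, and pairs of the second kind have a fixed sum. The total failure probability is therefore at most $2n^2e^{-rL/24}<1$.

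Write $C=C_S(E)$. We may assume $C\le1/48$. Since $N\le3r$, at most $r/8$ of the basis states have cost above $\frac12$. For each remaining basis state, $T$ is diagonal, so Eq. (A1) and Lemma A.2 give

$$4\sum_{z_k\ne z_l}|w_{kl}|^2\le16C_\psi.$$

Every separated pair occurs in at least $r/8$ of these sums. Therefore

$$\sum_{(k,l)\ {\rm separated}}|w_{kl}|^2\le96C.\tag{B5}$$

The state $|+\rangle^{\otimes n}$ has cost at most $2C$. For this state $Te_k=\pm e_{k+1}$, with indices modulo $n+1$. Equation (A1) and Lemma A.2 give

$$\begin{aligned}\sum_{k\ne l}\big(|a_{k+1,l+1}|-|a_{kl}|\big)^2&+\sum_{k,l}\big(|b_{k+1,l-1}|-|b_{kl}|\big)^2\\&+\sum_k(a_{k+1,k+1}-a_{kk})^2\le32C.\end{aligned}\tag{B6}$$

From each off-diagonal entry of $a$, walk in direction $(1,1)$. From each entry of $b$, walk in direction $(1,-1)$. In fewer than $L$ steps the walk reaches either a separated pair, or row or column $0$, where the entry vanishes.

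The square of the starting entry is at most twice the square of the final entry, plus $2L$ times the sum of the squared increments. Each final entry and each increment is used by at most $L$ walks. Equations (B5) and (B6) therefore give

$$\mathcal D(w)\le(192L+64L^2)\,C.$$

Lemma B.3 completes the proof. ∎

*Proof of Theorem 2(ii), lower bound.* We find two stretches of the chain that look alike in every training state, and rotate one into the other.

For an interval $I\subset\{1,\dots,n\}$ of length $L$, let $J_{II}$ be the corresponding $2L\times2L$ block of a product state's covariance. In real form, Lemma A.1 shows that $T_{II}$ is an orthogonal matrix of size $L+1$ with one row and one column deleted. Hence $\|J_{II}\|^2\ge2L-2$. Since $J$ is orthogonal,

$$\|J_{I,I^c}\|^2\le2.\tag{B7}$$

Rotations about $Z$ preserve this norm, so Eq. (B7) holds for every product state.

Each entry of $J_{II}$ is zero or, up to sign, a product of at most $L$ Bloch coordinates of qubits in $I$. Divide $[-1,1]$ into $4L^2$ equal cells. If corresponding Bloch coordinates on two intervals $I,I'$ lie in the same cells, the entries differ by at most $1/(2L)$. Then $\|J_{II}-J_{I'I'}\|\le1$.

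Across all $N$ states there are at most $(2L)^{6LN}$ patterns of cells. If $n\ge(2L)^{7LN}$, two disjoint intervals $I,I'$ have the same pattern. Let $h$ equal $\left(\begin{smallmatrix}0&\mathbb 1\\-\mathbb 1&0\end{smallmatrix}\right)$ on the coordinates of $I\oplus I'$ and vanish elsewhere. It commutes with $J_0$, has operator norm one, and satisfies $\|h\|^2=4L$.

For each training state, split $J$ into its block-diagonal part with respect to $I$, $I'$ and the other coordinates, plus a remainder. By Eq. (B7), the remainder has norm at most $\sqrt8$. Thus

$$\|[h,J]\|\le\sqrt2\,\|J_{II}-J_{I'I'}\|+2\sqrt8\le5\sqrt2.$$

Equation (A4) gives $\kappa(S)\ge4L/25$ whenever $7NL\ln(2L)\le\ln n$. Together with $\kappa\ge1$, this gives $\kappa(S)=\Omega(\ell/\ln\ell)$. ∎

### 4. Training without number conservation

*Proof of Theorem 3, lower bounds.* Since $\kappa'\ge\kappa$, only $N=1$ and $N=2$ need proof.

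For one state, let $\mathcal A$ be the span of the auxiliary coordinates, and let $P$ project onto $(\mathcal A+J\mathcal A)^\perp$. This subspace is $J$-invariant and has dimension at least $2n-2>0$. The generator $h=PJP$ is nonzero, annihilates $\mathcal A$, and commutes with $J$. Hence $\kappa'=\infty$.

For two states, we may assume $n\ge4$. By Fact 4, an orthogonal change of coordinates turns their covariances into $J_0$ and $J(T)$, with $T$ orthogonal. The two auxiliary directions become vectors $(u_1,u_2)$ and $(u_3,u_4)$, with $u_i\in\mathbb R^{n+1}$.

Some five eigenvalues of $T$, counted with multiplicity, lie in an arc of length $8\pi/(n+1)$. In the span of their eigenvectors, choose a unit vector $v$ orthogonal to all four $u_i$. Fix its phase so that $v^{\mathsf T}v$ is real, and put $b=vv^{\mathsf T}+\bar v\bar v^{\mathsf T}$. For $\zeta$ in the arc,

$$\|b\|^2\ge2,\qquad\|Tb-bT^{-1}\|\le4\|(T-\zeta)v\|=O(1/n).$$

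The generator $h=\left(\begin{smallmatrix}0&-b\\b&0\end{smallmatrix}\right)$ annihilates the auxiliary directions and commutes with $J_0$. Equations (A1) and (A4) give $\kappa'=\Omega(n^2)$. ∎

*Proof of Theorem 3, upper bounds.* As in Ref. [9], we use the vacuum to reduce to the number-conserving case. Let $C_0$ be the cost of $E\in\mathcal G'$ on $|0\rangle^{\otimes n}$. We claim that every list $S$ of product states satisfies

$$C_{\rm HST}(E)\le136\,\kappa(S)\,\big(C_S(E)+C_0\big).\tag{B8}$$

We may assume $C_0\le\frac12$. The matrix $Q=\frac12(R+J_0RJ_0^{\mathsf T})$ commutes with $J_0$. Viewed as a complex matrix, it has a unitary polar factor $R_0$ that corresponds to some $E_0\in\mathcal G$. A polar factor is a nearest orthogonal matrix, so

$$\|R-R_0\|\le2\|R-Q\|=\|[R,J_0]\|\le\sqrt{32C_0}.$$

For $E_1=EE_0^\dagger$, Eq. (A3) gives $C_{\rm HST}(E_1)\le4C_0$, and $C_\psi(E_1)\le32C_0$ for every product state. Subadditivity of the square roots of the costs now yields

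$$C_{\rm HST}(E)\le8C_0+2\kappa(S)\,C_S(E_0)\le8C_0+4\kappa(S)\big(C_S(E)+32C_0\big).$$

This proves Eq. (B8).

For $N=2$, train on $|0\rangle^{\otimes n}$ and $|+\rangle^{\otimes n}$. Equations (2) and (B8) give $\kappa'=O(n^2)$.

For $N\ge3$, take $\lfloor N/3\rfloor$ copies of $|0\rangle^{\otimes n}$ and choose the other states by Theorem 2(ii). Each part makes up at least one fifth of the list, so Eq. (B8) gives $\kappa'=O(\ell^2)$. ∎
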